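\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\I}{\mathbb I}

\title{The mean square cost of stabilizing stochastic approximation
by step size adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:} Stochastic approximation can be stabilized
by dividing the step size $a(n)$ by a function $g$ of the current
iterate. We ask how fast such a scheme can converge on a scalar problem
with linear drift and symmetric unimodal noise whose scale grows like
$|x|^s$, $s>1$. Let $a(n)=1/n$, and let the noise or the initial state
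have polynomial tails, of however high an order. Then for every
measurable, locally bounded $g\geq1$, the mean square error is either
unbounded or eventually at least $\exp(-C\sqrt{\log n})$. The exponent
$1/2$ is optimal. Given moments of some order above two, and an initial
state that is fixed or has a bounded density, for each $\beta<1/2$ a
rapidly oscillating $g$ attains $\exp(-(\log n)^\beta)$. In contrast,
capping the step size gives the rate $1/n$ when moments of order $2s$
are finite.

\section{Introduction}

The Robbins--Monro algorithm \cite{robbins} locates a zero of a function
from noisy evaluations. In the classical setting, suitable step sizes of
order $1/n$ give a mean square error of order $1/n$ \cite{chung}. When
the drift or the noise grows faster than linearly, the iterates may
escape to infinity, and some safeguard is needed. Projections are one
possibility; see, e.g., \cite{andrieu}. Kamal \cite{kamal} replaces the
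step size $a(n)$ by $a(n)/g(y_n)$, where $y_n$ is the current iterate
and $g\geq1$ is measurable and locally bounded. Under a Lyapunov
condition, he shows that a suitable $g$ keeps the iterates a.s.\ bounded
while altering only finitely many steps. Related state-dependent factors
are used in recursive importance sampling \cite{lemairepages}.\\

Since the altered steps are finite in number, one may hope that a good
choice of $g$ also preserves the mean square rate. We show that this is
impossible already for the scalar drift $h(x)=-x$, with symmetric
unimodal noise of scale $1\vee|x|^s$, $s>1$. Take $a(n)=1/n$, and let
the noise or the initial state have polynomial tails. If the mean square
error stays bounded, then it is eventually
\begin{itemize}
\item at least $(\log n)^{-C}$ if $g$ is chosen as in \cite{kamal} or is
nondecreasing in $|x|$;
\item at least $\exp(-C\sqrt{\log n})$ for every $g$.
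\end{itemize}
This is Theorem~\ref{lower}. The gap between the two bounds is real.
Assuming moments of some order above two, and a start that is fixed or
has a bounded density, Theorem~\ref{upper} constructs for each
$\beta<1/2$ a function $g$ with error at most $\exp(-(\log n)^\beta)$.
Thus $1/2$ is the exact exponent. We do not decide whether the rate
$\exp(-c\sqrt{\log n})$ itself is attained.\\

The loss comes from the product form of the step size. To keep the early
steps safe, $g$ must be large at most points of a wide zone around some
large value $R$, and the same $g$ then slows the late steps. An
oscillating $g$ can steer the late iterates into the thin set where $g$
is small. The Hardy--Littlewood maximal inequality shows that this takes
at least of order $\log R$ steps per visit, so that crossing the zone
requires $\sum a(n)$ to be of order $\log^2R$. If the step size is
capped rather than divided, as Lemaire \cite{lemaire} does for Euler
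schemes, moments of order $2s$ suffice for the rate $1/n$
(Proposition~\ref{cap}).\\

Earlier negative results have other sources. A wrong constant in the
step size $c/n$ worsens the exponent of the polynomial rate
\cite{nemirovski}. Markov noise can make second moments diverge in spite
of a.s.\ convergence \cite{borkaretal}. Normalizing by the current noisy
gradient can prevent convergence \cite{faw}, \cite{yang}. The closest
result we know is that of Crawshaw and Liu \cite{crawshaw}, who allow an
arbitrary time-independent function of the current noisy gradient as the
step size. Their bound is a worst case over problems and is polynomial
in the problem parameters. Here the problem is fixed before $g$ is
chosen, the updates are unbiased, and every polynomial rate is
excluded.\\

Two further consequences are recorded in Corollary~\ref{cor}. If the
noise has polynomial tails, no nonincreasing Robbins--Monro step size
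sequence and no $g$ give the rate $1/n$. If the noise is Gaussian and
$a(n)=O(1/n)$, no $g$ gives a polynomial rate with a constant that is
polynomial in the initial point. All results concern the last iterate.

\section{Preliminaries}

The letters $c$ and $C$ stand for positive constants whose values may
change from line to line. The Lebesgue measure of a set $A$ is $|A|$.\\

Fix $s>1$, put $\sigma(x):=1\vee|x|^s$, and consider the real iterates
\begin{equation}\label{SA}
y_{n+1}=y_n+\gamma_n\left[-y_n+\sigma(y_n)\xi_{n+1}\right],\qquad n\geq1.
\end{equation}
Let $\F_n$ be generated by $y_1,\xi_2,\dots,\xi_n$. Unless stated
otherwise, the step size is
\begin{equation}\label{step}
\gamma_n:=a(n)/g(y_n).
\end{equation}
We shall draw on the following assumptions.
\begin{itemize}
\item[\textbf{(B1)}] The $\xi_n$ are i.i.d.\ copies of a variable $\xi$
with $\E\xi^2<\infty$, and are independent of $y_1$. Their density $p$
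is even, bounded, strictly positive, and nonincreasing on $[0,\infty)$.
\item[\textbf{(B2)}] $a(n)$ is positive and nonincreasing,
$\sum_na(n)=\infty$ and $\sum_na(n)^2<\infty$.
\item[\textbf{(B3)}] $g:\mathbb R\to[1,\infty)$ is measurable and
locally bounded.
\item[\textbf{(B4)}] For some $\kappa>2$, one of the following holds.
\begin{itemize}
\item[(i)] $p(x)\geq c(1+|x|)^{-\kappa-1}$ for all $x$.
\item[(ii)] $y_1$ has a density bounded below by
$c(1+|x|)^{-\kappa-1}$, and $a(n)=O(1/n)$.
\end{itemize}
\end{itemize}

\begin{remark}
Under \textbf{(B1)} and \textbf{(B2)}, the problem satisfies the
hypotheses of \cite{kamal} with the Lyapunov function $x^2$. The choice
of $g$ prescribed there requires $g(x)\geq c|x|^{s-1}$ for large $|x|$.
We call $g$ \emph{regular} if it satisfies this bound or is a
nondecreasing function of $|x|$.
\end{remark}

Write
\[
t_n:=\sum_{k\leq n}a(k),\qquad w_n:=\gamma_n\sigma(y_n).
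\]
Since $|x|\leq\sigma(x)$,
\begin{equation}\label{scale}
y_{n+1}=y_n-\gamma_ny_n+w_n\xi_{n+1},\qquad|\gamma_ny_n|\leq w_n.
\end{equation}
The next two lemmas hold for any positive $\F_n$-measurable step sizes.

\begin{lemma}\label{path}
If $\gamma_i\leq1$ for $l\leq i<n$, then
\[
\Big|y_n-y_l\prod_{i=l}^{n-1}(1-\gamma_i)\Big|\leq2\max_{l\leq k\leq n}|N_k|,
\quad\text{where }N_k:=\sum_{i=l}^{k-1}w_i\xi_{i+1}.
\]
\end{lemma}
\begin{proof}
The difference $e_k:=y_k-N_k-y_l\prod_{i=l}^{k-1}(1-\gamma_i)$ satisfies
$e_l=0$ and $e_{k+1}=(1-\gamma_k)e_k-\gamma_kN_k$. Hence
$|e_n|\leq\max_k|N_k|$.
\end{proof}

\begin{lemma}\label{taylor}
Assume \textbf{(B1)} and $\E|\xi|^q<\infty$, where $q\geq2$. Then
\[
\E\left[|y_{n+1}|^q\,|\,\F_n\right]\leq(1-q\gamma_n)|y_n|^q
+C\left(|y_n|^{q-2}w_n^2+w_n^q\right).
\]
There is an $\eta=\eta(q,p)\in(0,1]$ such that the right side is at most
$|y_n|^q$ whenever $|y_n|\geq1$ and $\gamma_n\leq\eta|y_n|^{2-2s}$.
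\end{lemma}
\begin{proof}
Use (\ref{scale}) and the Taylor bound
\[
|x+\Delta|^q\leq|x|^q+q|x|^{q-2}x\Delta+C(|x|^{q-2}\Delta^2+|\Delta|^q).
\]
In the second assertion, $w_n^2\leq\eta\gamma_ny_n^2$ and
$\eta\gamma_n\leq1$. The remainder is thus at most
$2C\eta\gamma_n|y_n|^q$, and we take $2C\eta\leq q$.
\end{proof}

We first give the benchmark with which (\ref{step}) will be compared.

\begin{proposition}\label{cap}
Assume \textbf{(B1)} and $\E|\xi|^{2s}<\infty$. Let $\eta=\eta(2s,p)$
and replace (\ref{step}) by
$\gamma_n:=\min\{1/n,\ \eta(1\vee|y_n|)^{2-2s}\}$. Then
\[
\E y_n^2\leq C\left(1+\E|y_1|^{2s}\right)/n.
\]
\end{proposition}
\begin{proof}
By Lemma~\ref{taylor}, $\E|y_{n+1}|^{2s}\leq\E|y_n|^{2s}+Cn^{-2}$. So
$\E\sigma(y_n)^2\leq K:=C(1+\E|y_1|^{2s})$ for all $n$. If
$\gamma_n<1/n$, then $y_n^2\leq\sigma(y_n)^2/(\eta n)$. In all cases,
therefore,
\[
(1-\gamma_n)^2y_n^2\leq(1-1/n)^2y_n^2+2\sigma(y_n)^2/(\eta n^2).
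\]
Adding the noise term gives $n^2\E y_{n+1}^2\leq(n-1)^2\E y_n^2+CK$. Now
sum over $n$.
\end{proof}

\section{A barrier to fast convergence}

Let $\theta:=(s-1)/2$. Fix $\delta\in(0,1)$, depending only on $s$, so
small that $b:=(s-\delta)/(1+\delta)$ satisfies
\begin{equation}\label{delta}
2b\geq1+\theta+s(1+\delta),\qquad(2s+2)\delta\leq\theta/3.
\end{equation}
In particular, $b>1$ and $\delta<s-1$. For $r>1$ define
\[
Z_r:=\{x:r\leq|x|\leq r^{1+\delta}\},\qquad
A_r:=\{x\in Z_r:g(x)\leq r^\delta\}.
\]
Call $r$ \emph{slow} if $|A_r|\leq r^{1-\theta}$. Slow values cannot be
avoided.

\begin{lemma}\label{slow}
Assume \textbf{(B1)}--\textbf{(B4)} and $\E y_n^2<\infty$ for all $n$.
There is a $D=D(s,\kappa)$ such that $[R,R^D]$ contains a slow value for
every large $R$.
\end{lemma}
\begin{proof}
Some $y_k$ has a density bounded below by $c(1+|x|)^{-\kappa-1}$: take
$k=2$ under \textbf{(B4)}(i) and $k=1$ under \textbf{(B4)}(ii). For
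$n\geq k$, let $\Lambda_n(r)$ be $r^2$ times the essential infimum over
$Z_r$ of the density of $y_n$.

If $y_n\in A_r$, then $a(n)r^{s-\delta}\leq w_n\leq a(n)r^{s(1+\delta)}$.
Both $y_n$ and the points of $Z_{r^b}$ have modulus at most
$r^{s-\delta}$. By (\ref{scale}), the conditional density of $y_{n+1}$
on $Z_{r^b}$ is then at least $c_nr^{-s(1+\delta)}$, where
$c_n:=p(1+2/a(n))/a(n)$. If $r$ is not slow, (\ref{delta}) gives
\[
\Lambda_{n+1}(r^b)\geq c_nr^{2b-2+(1-\theta)-s(1+\delta)}\Lambda_n(r)
\geq c_n\Lambda_n(r).
\]
Choose an integer $i$ with $D:=b^i\geq(1+\delta)(\kappa+1)$. If $R$ is
large and none of $R,R^b,\dots,R^{b^{i-1}}$ is slow, then
\[
\E y_{k+i}^2\geq|Z_{R^D}|\,\Lambda_{k+i}(R^D)\geq cR^D\Lambda_k(R)
\geq cR^{D+2-(1+\delta)(\kappa+1)}\geq cR^2.
\]
Neither $c$ nor the left side depends on $R$, so this fails for large
$R$.
\end{proof}

We next show that a slow zone takes long to cross, however $A_r$ is
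placed within it. Recall that the centered Hardy--Littlewood maximal
operator $\mathcal M$ is bounded on $L^2(\mathbb R)$. Also,
$F*\varphi\leq\|\varphi\|_1\mathcal MF$ for $F\geq0$ and every
integrable, even $\varphi\geq0$ that is nonincreasing on $[0,\infty)$.
See Chapters I and III of \cite{stein}.

\begin{lemma}\label{maximal}
Assume \textbf{(B1)}--\textbf{(B3)}. There is a $B=B(p)\geq2$ with the
following property. For every measurable set $A$ and integer $m\geq1$
there is a function $F$ with $\int F^2\leq4B^{2m}|A|$ such that, for all
$k$,
\[
\Pb\left[y_{k+i}\in A\text{ for some }1\leq i\leq m\,|\,\F_k\right]\leq F(z)
\quad\text{whenever }|z-y_k|\leq w_k.
\]
\end{lemma}
\begin{proof}
If $|z-y_k|\leq w_k$, the conditional density of $(y_{k+1}-z)/w_k$ at
$u$ is at most $p((|u|-2)_+)$, by (\ref{scale}). This majorant has
integral $1+4p(0)$. With $\mathcal T:=(1+4p(0))\mathcal M$, we get
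$\E[f(y_{k+1})|\F_k]\leq\mathcal Tf(z)$ for all $f\geq0$. By induction,
$\Pb[y_{k+i}\in A|\F_k]\leq\mathcal T^i\I_A(z)$. Take
$F:=\sum_{i=1}^m\mathcal T^i\I_A$, and let $B\geq2$ bound the norm of
$\mathcal T$ on $L^2$.
\end{proof}

The iterates could still linger where $F$ is large. This is ruled out by
an occupation estimate, in the spirit of Krylov's estimates for
controlled diffusions \cite{krylov}. From now on $X:=r^{1+\delta}$.

\begin{lemma}\label{occupation}
Assume \textbf{(B1)}--\textbf{(B3)}. Start the iterates at time $l$ from
a point of $[r,X]$, and let $\tau$ be their exit time from $[r,X]$. Put
\[
\lambda_k:=\frac{r}{(1+\E\xi^2)\,a(k)X^{2s}}.
\]
Then, for every $z\in\mathbb R$,
\[
\E\sum_{l\leq k<\tau}\lambda_kw_k\,\I\{y_k-w_k\leq z\leq y_k\}
\leq\frac2{\Pb[\xi\leq-2]}.
\]
\end{lemma}
\begin{proof}
Let $U_k:=1+\lambda_k(z-y_k)_+$ and $U_k':=1+\lambda_k(z-y_{k+1})_+$.
Since $\lambda_k$ is nondecreasing, $U_{k+1}\geq U_k'$. We work on
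$\{k<\tau\}$, where $w_k\leq a(k)X^s$ and hence $\lambda_kw_k\leq1$. The
variable $e:=-\lambda_k(y_{k+1}-y_k)$ satisfies
\[
\E[e^2|\F_k]\leq\lambda_k^2(1+\E\xi^2)\gamma_ka(k)X^{2s}
=\lambda_k\gamma_kr\leq\E[e|\F_k].
\]
We distinguish two cases.
\begin{itemize}
\item Let $z>y_k$. Then $\Delta:=U_k'-U_k$ satisfies $\Delta\geq e$ and
$|\Delta|\leq|e|$. As $U_k'\geq1$,
\[
\frac1{U_k'}=\frac1{U_k}-\frac{\Delta}{U_k^2}+\frac{\Delta^2}{U_k^2U_k'}
\leq\frac1{U_k}-\frac{e-e^2}{U_k^2}.
\]
So $\E[1/U_{k+1}|\F_k]\leq1/U_k$.
\item Let $z\leq y_k$. Then $1/U_{k+1}\leq1=1/U_k$. If in addition
$z\geq y_k-w_k$ and $\xi_{k+1}\leq-2$, then $z-y_{k+1}\geq w_k$, and so
$1/U_{k+1}\leq1-\lambda_kw_k/2$.
\end{itemize}
Sum the expected decrements of $1/U_{k\wedge\tau}$, which lies in
$(0,1]$.
\end{proof}

\begin{lemma}\label{barrier}
Assume \textbf{(B1)}--\textbf{(B3)}. There is a $c_0>0$ such that for
every large slow $r$, and all $l\leq n$ with $a(l)\leq X^{-2s-1}$ and
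$t_n\leq c_0\log^2r$,
\[
\Pb[|y_n|\geq r]\geq\tfrac14\Pb[|y_l|\geq X].
\]
If $g$ is regular, the condition on $t_n$ may be relaxed to
$t_n\leq r^\delta$.
\end{lemma}
\begin{proof}
First start the iterates at time $l$ from a point of $[X/8,X/2]$, and
let $\tau$ be as in Lemma~\ref{occupation}. We claim that
\begin{equation}\label{stay}
\Pb[\tau>n]\geq1/2.
\end{equation}
Put $m:=\lfloor\theta\log r/(6\log B)\rfloor$. Split
$\Gamma:=\sum_{l\leq k<\tau\wedge n}\gamma_k$ into three parts.
\begin{enumerate}
\item The indices with $y_k\notin A_r$ contribute at most
$t_nr^{-\delta}\leq1$.
\item The indices with $y_k\in A_r$ and
$y_{k+1},\dots,y_{k+m}\notin A_r$ are more than $m$ apart. Since
$a(\cdot)$ is nonincreasing, they contribute at most
$a(l)+t_n/m\leq1+t_n/m$.
\item Call the contribution of the remaining indices $\Gamma'$.
\end{enumerate}
Apply Lemma~\ref{maximal} to $A_r$, and denote the conditional
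probability appearing there by $\pi_k$. Multiply the bound of
Lemma~\ref{occupation} by $F(z)^2$ and integrate over $z$. This gives
\[
\E\sum_{l\leq k<\tau}\lambda_kw_k^2\pi_k^2\leq CB^{2m}|A_r|
\leq Cr^{1-2\theta/3}.
\]
If $y_k\in A_r$, then $w_k\geq a(k)r^{s-\delta}$, so that
\[
\lambda_kw_k^2\geq c\,a(k)r^{1-(2s+2)\delta}\geq c\,a(k)r^{1-\theta/3}.
\]
By the Cauchy--Schwarz inequality,
\[
\E\Gamma'\leq\E\sum_{l\leq k<\tau\wedge n}a(k)\I\{y_k\in A_r\}\pi_k
\leq\left(Ct_nr^{-\theta/3}\right)^{1/2},
\]
which tends to $0$ as $r\to\infty$. Moreover, the martingale
$N_{k\wedge\tau\wedge n}$ of Lemma~\ref{path} has variance at most
$CX^{2s}a(l)t_n\leq C/r$. Take $c_0$ small and $r$ large. By the Markov
and Doob inequalities, with probability at least $1/2$,
\[
\Gamma\leq3+t_n/m\leq\tfrac\delta4\log r
\qquad\text{and}\qquad\max_{l\leq k\leq\tau\wedge n}|N_k|\leq1.
\]
As $1-\gamma_k\geq e^{-2\gamma_k}$, Lemma~\ref{path} then places
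$y_{\tau\wedge n}$ in $[r^{1+\delta/2}/8-2,\ X/2+2]\subset[r,X]$. This
proves (\ref{stay}).

If $g$ is regular, then $A_r\subset[-2r,2r]$ for large slow $r$. Replace
$\tau$ by the exit time from $(2r,X]$. Only indices of the first kind
occur, so $\Gamma\leq1$ and (\ref{stay}) follows as soon as
$t_n\leq r^\delta$. In both cases the argument applies equally to any
starting time in $[l,n]$ and, after reflection, to starting points in
$[-X/2,-X/8]$.

Now condition on $|y_l|\geq X$, and let
$\nu:=\inf\{k\geq l:|y_k|\leq X/2\}$. For $l\leq k<\nu$, the conditional
density of $y_{k+1}$ is unimodal about $(1-\gamma_k)y_k$, a point of
modulus at least $3X/8$. Therefore
\[
\Pb\left[|y_{k+1}|<X/8\,|\,\F_k\right]
\leq\Pb\left[X/8\leq|y_{k+1}|\leq3X/8\,|\,\F_k\right].
\]
Summing over $k$, we find that with probability at least $1/2$ either
$\nu>n$, or $\nu\leq n$ and $|y_\nu|\in[X/8,X/2]$. In the first case
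$|y_n|\geq r$. In the second, apply (\ref{stay}) from time $\nu$.
\end{proof}

These lemmas yield the lower bound.

\begin{theorem}\label{lower}
Assume \textbf{(B1)}--\textbf{(B4)} and $\sup_n\E y_n^2<\infty$. There
is a $C$ such that, for each $K>0$ and all large $n$,
\[
\Pb[|y_n|\geq K]\geq\exp\left(-C\sqrt{t_n}\right),
\quad\text{and hence}\quad
\E y_n^2\geq\exp\left(-C\sqrt{t_n}\right).
\]
If $g$ is regular, both bounds hold with $t_n^{-C}$ on the right. Under
\textbf{(B4)}(i), this last exponent depends only on $s$ and $\kappa$.
\end{theorem}
\begin{proof}
Let $n$ be large. Put $R:=\exp\sqrt{t_n/c_0}$ in general, and
$R:=t_n^{1/\delta}$ if $g$ is regular. By Lemma~\ref{slow}, there is a
slow $r\in[R,R^D]$. Let $l$ be the smaller of $n$ and the first index
$k$ with $a(k)\leq X^{-2s-1}$. Then $l\geq2$, $a(l-1)>X^{-2s-1}$, and
\[
\Pb[|y_n|\geq r]\geq\tfrac14\Pb[|y_l|\geq X].
\]
This is trivial if $l=n$ and is Lemma~\ref{barrier} otherwise. Since
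$r\to\infty$ and $X\leq R^{2D}$, it suffices to prove
$\Pb[|y_l|\geq X]\geq X^{-C}$.

Assume \textbf{(B4)}(i). With probability at least $1/2$, $y_{l-1}$ lies
in a fixed bounded interval, and then
$w_{l-1}\geq c\,a(l-1)\geq cX^{-2s-1}$. If moreover
$|\xi_l|\geq CX^{2s+2}$, then $|y_l|\geq X$. Hence
$\Pb[|y_l|\geq X]\geq cX^{-(2s+2)\kappa}$.

Assume \textbf{(B4)}(ii). Then $l\leq CX^{2s+1}$. By the symmetry of
$\xi$,
\[
\E\left[|y_{k+1}|\,\big|\,\F_k\right]
\geq\max\{|1-\gamma_k|,\gamma_k\E|\xi|\}\,|y_k|
\geq\max\{1-a(k),c\}\,|y_k|.
\]
As $a(k)=O(1/k)$, it follows that
$\E[|y_l|\,|\,y_1]\geq X^{-C_1}|y_1|$ for a constant $C_1$. Let $H$ be
the event $\{|y_1|\geq2X^{C_1+1}\}$. Then $\E[|y_l|;H]\geq2X\Pb[H]$, and
so
\[
X\Pb[H]\leq\E\left[|y_l|;|y_l|\geq X\right]
\leq\left(\E y_l^2\cdot\Pb[|y_l|\geq X]\right)^{1/2}.
\]
Since $\Pb[H]\geq cX^{-(C_1+1)\kappa}$, the required bound follows.
\end{proof}

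\begin{remark}
Suppose in addition that $a(n)=O(1/n)$ and that $g>1$ outside a bounded
set. Then the $n$-th step is altered with probability at least
$\exp(-C\sqrt{\log n})$ for large $n$. The index of the last altered
step, which is a.s.\ finite in \cite{kamal}, thus has no finite moment
of any positive order.
\end{remark}

\begin{corollary}\label{cor}
Assume \textbf{(B1)}--\textbf{(B3)}.
\begin{enumerate}
\item Under \textbf{(B4)}(i), $\limsup_n\,(n/\log n)\,\E y_n^2>0$. There
is also a $\beta_0=\beta_0(s,\kappa)<1$ such that no regular $g$ gives
$\E y_n^2=O(n^{-\beta_0})$.
\item A bound $\E[y_n^2\,|\,y_1=x]\leq C(1+|x|)^Cn^{-\beta}$, valid for
all $x$ and $n$, cannot hold with $\beta=1$. If $a(n)=O(1/n)$, it cannot
hold with any $\beta>0$.
\end{enumerate}
\end{corollary}
\begin{proof}
Suppose $u_n:=\E y_n^2\to0$. For large $n$ we have
$\Pb[|y_n|\leq1]\geq1/2$, and hence
$u_{n+1}\geq(1-2a(n))u_n+c\,a(n)^2$. Since $a(\cdot)$ is nonincreasing,
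induction with a small $c'\leq c/2$ gives
\begin{equation}\label{floor}
u_n\geq c'a(n)\quad\text{for large }n.
\end{equation}
If $u_n=o(n^{-1}\log n)$, then $t_n=o(\log^2n)$ by (\ref{floor}), and
Theorem~\ref{lower} gives the contradiction $u_n\geq n^{-o(1)}$. If $g$
is regular and $u_n=O(n^{-\beta})$ with $0<\beta<1$, then
$t_n=O(n^{1-\beta})$, and the theorem forces $\beta\leq C(1-\beta)$ with
$C=C(s,\kappa)$. This proves the first part.

In the second part, the bound with $\beta=1$ implies $a(n)=O(1/n)$ by
(\ref{floor}). So assume $a(n)=O(1/n)$, and give $y_1$ a density
proportional to $(1+|x|)^{-\kappa-1}$, where $\kappa>C\vee2$.
Integrating the bound yields $u_n=O(n^{-\beta})$, contrary to
Theorem~\ref{lower}.
\end{proof}

\section{A scaling with the optimal exponent}

In this section we assume \textbf{(B1)} and the following.
\begin{itemize}
\item[\textbf{(B5)}] $a(n)=1/n$. For some $q>2$, $\E|\xi|^q$ and
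$\E|y_1|^q$ are finite. The state $y_1$ is deterministic or has a
bounded density.
\end{itemize}

The idea is to place nested periodic sets $E_1\supset\dots\supset E_m$
in each dyadic shell, with $g=1$ on the very thin set $E_m$. During a
certain window of time, a step from $E_i\setminus E_{i+1}$ is usually
too short to leave $E_i$, yet long enough to hit $E_{i+1}$. The iterates
therefore climb from $E_1$ to $E_m$ in $O(m)$ steps. Early steps are too
long to be guided in this way, and they rarely meet $E_m$. We
superimpose several such patterns, with different windows, to serve
iterates that reach the shell at different times.

\begin{lemma}\label{periodic}
Let $E$ be a measurable $\ell$-periodic set of density $\alpha$. The
following bounds hold conditionally on $\F_n$, with constants depending
only on $p$.
\begin{itemize}
\item[(a)] If $w_n\geq\ell$, then $\Pb[y_{n+1}\in E]\leq C\alpha$.
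\item[(b)] For any $w_n$,
$\Pb[y_{n+1}\in E,\ |y_{n+1}-y_n|\geq2\ell]\leq C\alpha$.
\item[(c)] If $w_n\geq\ell$ and $V\ni y_n$ is an interval of length at
least $2w_n$, then $\Pb[y_{n+1}\in E\cap V]\geq c\alpha$.
\end{itemize}
\end{lemma}
\begin{proof}
Cut the line into periods starting from the mode
$\mu:=(1-\gamma_n)y_n$. Comparing each period with its neighbor on the
side of $\mu$ gives $\Pb[y_{n+1}\in E,\ |y_{n+1}-\mu|\geq\ell]\leq\alpha$.
The two central periods contribute at most $2\alpha\ell p(0)/w_n$. This
proves (a), and also (b) because $|\mu-y_n|\leq w_n$. For (c), $V$
contains an open interval of length $w_n$ with endpoint $y_n$. On it the
density is at least $p(2)/w_n$, and $E$ occupies a length of at least
$\alpha w_n/2$.
\end{proof}

Fix $\epsilon\in(0,1/10)$ and a large integer $j_0$. Let
$I_j:=[2^j,2^{j+1})$ be the $j$-th shell, and define
\[
m_j:=\lceil(sq+2)j\rceil,\quad d_j:=\lceil j^{1+3\epsilon}\rceil,\quad
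S_j:=\sum_{i=1}^jd_i,\quad T_k:=\left\lceil e^{(1+\epsilon)^k}\right\rceil.
\]
Let $\rho_j$ be the largest integer power of $2$ not exceeding
$j^{-1-2\epsilon}$. For $k\geq1$ and $j\geq j_0$, say that \emph{sweep
$k$ serves shell $j$} if
\[
j^{2+5\epsilon}\leq T_k\leq2^{j^3}.
\]
This implies $k\leq C\log j$ and, as $j_0$ is large, $T_{k+1}\geq3T_k$.
For such a pair, and $0\leq i\leq m_j$, put
\[
v_{k,i}:=2^{-4d_j(km_j+i)},\qquad
\ell_{k,i}:=v_{k,i}\,2^{d_j+S_{j+1}-2T_k}.
\]
Here and below the dependence on $j$ is suppressed. All these numbers
are powers of $2$. Since $d_jm_j$ and $S_{j+1}$ are
$O(j^{2+3\epsilon})$, for large $j_0$ we have
\begin{equation}\label{sizes}
v_{k,i}\geq2^{-j^{2+4\epsilon}},\qquad d_j+S_{j+1}\leq T_k,\qquad
2^{-3T_k}\leq\ell_{k,i}\leq2^{-T_k}.
\end{equation}
Define the periodic sets
\[
P_{k,1}:=\ell_{k,1}\left(\mathbb Z+[0,\rho_j)\right),\qquad
P_{k,i}:=\ell_{k,i}\left(\mathbb Z+[0,\tfrac12)\right)\quad(2\leq i\leq m_j),
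\]
and $E_{k,i}:=P_{k,1}\cap\dots\cap P_{k,i}$. The components of these
sets are dyadic intervals. Consequently, if $x\in E_{k,i}\cap I_j$, the
whole component of $P_{k,i}$ containing $x$ lies in $E_{k,i}\cap I_j$.
Also, $E_{k,m_j}$ is $\ell_{k,1}$-periodic with density at most
$2^{-m_j}$.

Let $L_k(x)$ be the largest $i$ with $x\in E_{k,i}$, or $0$ if there is
none. Call $x\in I_j$ \emph{fast} if $L_k(x)=m_j$ for some $k$ serving
$j$. We define an even function $g$ as follows.
\begin{itemize}
\item $g(x):=1$ if $0\leq x<2^{j_0}$ or if $x$ is fast.
\item At every other $x\in I_j$, $g(x):=\sigma(x)/v(x)$. Here
$v(x):=v_{k,L_k(x)}$ for the largest $k$ serving $j$ with $L_k(x)\geq1$,
and $v(x):=1$ if there is no such $k$.
\end{itemize}
This function satisfies \textbf{(B3)}. In the second case, $|y_n|=x$
gives $w_n=v(x)/n$.

\begin{lemma}\label{moments}
For this $g$, $\sup_n\E|y_n|^q<\infty$ and $|y_n|$ converges a.s.
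\end{lemma}
\begin{proof}
We bound the conditional mean increment of $|y_n|^q$ by
Lemma~\ref{taylor}. If $|y_n|$ is not fast, then $w_n\leq C/n$, and the
increment is at most $Cn^{-2}(1+|y_n|^q)$. If $|y_n|$ is a fast point of
$I_j$, the increment is at most $Cn^{-2}2^{sqj}$, and it is nonpositive
when $n>2^{2sj}$.

Let $2\leq n\leq2^{2sj}$, and let $k$ serve $j$. If $|y_{n-1}|<2^{j+2}$,
then by (\ref{sizes}),
\[
w_{n-1}\geq2^{-(j+1)^{2+4\epsilon}-2sj}\geq2^{-T_k}\geq\ell_{k,1}.
\]
Otherwise, $y_{n-1}$ is at distance more than $2\ell_{k,1}$ from
$\pm I_j$. Apply part (a) or (b) of Lemma~\ref{periodic}, respectively,
to $\pm E_{k,m_j}$, and sum over $k$. This gives
\[
\Pb\left[|y_n|\text{ is a fast point of }I_j\right]\leq C2^{-m_j}\log j.
\]
By \textbf{(B5)}, the same holds for $n=1$ with an extra factor $2^j$.
Since $\sum_j2^{sqj+j-m_j}\log j<\infty$, we obtain
$\E|y_{n+1}|^q\leq(1+Cn^{-2})\E|y_n|^q+Cn^{-2}$. This proves the first
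claim. It follows that the positive parts of the conditional mean
increments have summable expectations. The second claim now comes from
the supermartingale convergence theorem.
\end{proof}

\emph{Stage $j$} of sweep $k$ is the set of times $n$ with
\[
2T_k-S_j\leq\log_2n\leq2T_k-S_{j-1}.
\]
Thus stage $j-1$ begins when stage $j$ ends. Call a time $n$ of stage
$j$ \emph{marked} if $|y_n|$ is fast or lies outside $I_{j-1}\cup I_j$.

\begin{lemma}\label{climb}
Let sweep $k$ serve shells $j-1$ and $j$. Each block of
$\lceil j^{1+2\epsilon}\rceil$ consecutive times in stage $j$ contains a
marked time with probability at least $c$, conditionally on the history
up to its first time. The constant does not depend on $j$, $k$ or $j_0$.
\end{lemma}
\begin{proof}
We study a single shell $j$ served by $k$, at times in stages $j+1$ and
$j$. By symmetry we may take the iterate to be positive. Drop the
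subscripts $j$ and $k$ from $m,d,\rho,\ell_i,P_i$, and call $L_k(x)$ the
\emph{level} of $x$. Let $Q$ be the union of the sets $P_{k',1}$ over
all $k'>k$ serving $j$. Call $x\in I_j$ \emph{free} if it is neither
fast nor in $Q$.

In these two stages, $n/2^{2T_k-S_{j+1}}\in[1,2^{3d}]$. So at a free
point of level $i$,
\begin{equation}\label{tuned}
\ell_{i+1}\leq w_n\leq2^{-d}\ell_i\quad\text{if }i\geq1,\qquad
\ell_1\leq w_n\leq1\quad\text{if }i=0.
\end{equation}
For $i=0$ we used $v(x)\geq v_{k,0}$. By (\ref{sizes}), the periods of
the sets making up $Q$ are at most $2^{-3T_k}$, so they divide $\ell_m$.
At every point of $I_j$ that is not fast, $2^{-3T_k}\leq w_n\leq1$. By
Lemma~\ref{periodic}(a), a step from such a point satisfies
\begin{equation}\label{Q}
\Pb[y_{n+1}\in Q\,|\,\F_n]\leq C\rho\log j.
\end{equation}
Let $O_i$ be the set of points within distance $j^{-3}\ell_i$ of the
boundary of $P_i$. It is $\ell_i$-periodic with density at most
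$4j^{-3}$. Call a free point \emph{secure} if it has level $i\geq1$ and
is not in $O_i$.

\emph{Reaching a secure point.} The set
$G_i:=P_i\setminus(Q\cup O_i\cup\dots\cup O_m)$ is $\ell_i$-periodic.
For $i\geq2$ its density is at least $1/4$. The density of $G_1$ is at
least
\[
\rho(1-C\rho\log j)-4mj^{-3}\geq\rho/2,
\]
because the periods in $Q$ divide $\rho\ell_1$. At a free point of level
$i$, apply Lemma~\ref{periodic}(c) to $G_{i+1}$. Take $V=I_j$ if $i=0$,
and otherwise let $V$ be the component of $P_i$ containing the point. By
(\ref{tuned}), the next point has a higher level and is fast or secure
with probability at least $c$ if $i\geq1$, and at least $c\rho$ if
$i=0$. From a point of $I_j$ that is neither free nor fast, the next
point lies in $I_j\setminus Q$ with probability at least $c$. This
follows from (\ref{Q}) and Lemma~\ref{periodic}(c) with $E=\mathbb R$.
Hence from any point of $I_j$, a fast or secure point is reached within
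two steps with probability at least $c\rho$.

\emph{Climbing from a secure point.} We allow $H:=\lceil C_2m\rceil$
steps, where $C_2$ is a large constant. Call a step from a free point of
level $i$ \emph{bad} if its noise variable has modulus above $j$, or if
it lands in $Q\cup O_{i+1}\cup\dots\cup O_m$. By (\ref{tuned}),
(\ref{Q}) and Lemma~\ref{periodic}(a), this has conditional probability
at most
\[
C(j^{-2}+\rho\log j+mj^{-3})\leq1/(4H).
\]
Stop after the first bad step, on reaching a fast point, or after $H$
steps, whichever comes first. Let $\zeta$ be the number of steps taken.
Before stopping, the iterate remains free and its level never falls.
Indeed, each level $i$ is entered outside $O_i$, and the steps that are
taken at that level and are not bad have total length at most
$H(j+1)2^{-d}\ell_i<j^{-3}\ell_i$. Each step raises the level with
conditional probability at least $c$, and at most $m$ steps can do so.
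Thus $\E\zeta\leq m/c$, and $\Pb[\zeta=H]\leq1/4$ if $C_2$ is large. A
fast point is therefore reached with probability at least $1/2$.

In stage $j$ these conclusions apply to both $I_{j-1}$ and $I_j$. The
first half of the block contains at least $c/\rho_j$ disjoint pairs of
steps. With probability at least $c$, it thus contains a marked time or
a visit to a secure point. In the latter case the second half has room
for the climb, as $H=O(j)$.
\end{proof}

We can now match the exponent in Theorem~\ref{lower}.

\begin{theorem}\label{upper}
Assume \textbf{(B1)} and \textbf{(B5)}, and let $0<\beta<1/2$. There is
a $g$ satisfying \textbf{(B3)}, and equal to $1$ on any prescribed
bounded interval, such that $y_n\to0$ a.s.\ and
\[
\E y_n^2\leq\exp\left(-(\log n)^\beta\right)\quad\text{for all large }n.
\]
\end{theorem}
\begin{proof}
Take the $g$ constructed above, with
$\beta(1+\epsilon)(2+5\epsilon)<1$. Let $k$ be large and write
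$T:=T_k$. Sweep $k$ serves the shells $j_-\leq j\leq J$, where
\[
j_-:=\left\lceil(\log_2T)^{1/3}\right\rceil,\qquad
J:=\left\lfloor T^{1/(2+5\epsilon)}\right\rfloor.
\]
By (\ref{sizes}), its stages $J,J-1,\dots,j_-+1$ lie between the times
$n_0:=2^T$ and $2^{2T}$. Consider three events.
\begin{enumerate}
\item $|y_{n_0}|\leq2^J$. By Lemma~\ref{moments}, this fails with
probability at most $C4^{-J}$.
\item All partial sums of
$\sum_{i\geq n_0}w_i\xi_{i+1}\I\{|y_i|\leq2^{J+1}\}$ have modulus at
most $2^{-T/4}$. The variance is at most $C2^{2sJ-T}\leq2^{-3T/4}$. By
Doob's inequality, this fails with probability at most $2^{-T/4}$.
\item For each $j_-<j\leq J$, each of the $d_j$ dyadic periods
$[2^t,2^{t+1})$ in stage $j$ contains at least $c\,2^tj^{-1-2\epsilon}$
marked times. By Lemma~\ref{climb} and the Azuma--Hoeffding inequality,
this fails with probability at most
$\sum_{t\geq T}\exp(-c2^t/T)\leq2^{-T}$.
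\end{enumerate}
Suppose all three occur. By Lemma~\ref{path} and induction,
$|y_n|\leq2^{J+1}$ for all $n\geq n_0$, and
\begin{equation}\label{descent}
|y_n|\leq|y_l|\exp\Big(-\sum_{i=l}^{n-1}\gamma_i\Big)+4\cdot2^{-T/4}
\qquad(n_0\leq l\leq n).
\end{equation}

We claim that if $|y_n|\leq\frac32 2^j$ at the start of stage $j$, then
$|y_n|\leq\frac32 2^{j-1}$ at its end. By (\ref{descent}), the modulus
stays below $2^{j+1}$. If it drops below $2^{j-1}$ during the stage, the
claim follows from (\ref{descent}). If it does not, then $\gamma_n=1/n$
at every marked time. The step sizes in the stage then sum to at least
$c\,d_jj^{-1-2\epsilon}\geq1$, and the claim again follows from
(\ref{descent}), since $e>2$.

Starting with $j=J$, we conclude that $|y_n|<2^{j_-+1}$ for all
$n\geq2^{2T}$. In this region, (\ref{sizes}) gives
\[
g\leq2^{s(j_-+1)+j_-^{2+4\epsilon}}\leq T^{1/4}.
\]
For $n\geq2^{3T}$, the step sizes between the times $2^{2T}$ and $n$
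therefore sum to at least $T^{3/4}\log2$. As $J\leq T^{1/2}$,
(\ref{descent}) yields $|y_n|\leq2^{-J}$.

Thus $\Pb[|y_n|>2^{-J}]\leq C4^{-J}$ for $n\geq2^{3T}$. By H\"older's
inequality and Lemma~\ref{moments},
\[
\E y_n^2\leq C4^{-(1-2/q)J}\qquad(n\geq2^{3T}).
\]
Given a large $n$, choose $k$ with $2^{3T_k}\leq n<2^{3T_{k+1}}$. Then
$\log n\leq CT_k^{1+\epsilon}\leq CJ^{(1+\epsilon)(2+5\epsilon)}$, which
gives the stated rate. Finally, $|y_n|$ converges a.s.\ by
Lemma~\ref{moments}, and its limit must be $0$.
\end{proof}

Two examples summarize the comparison.

\begin{example}
Let $s=2$, $y_1=0$ and $a(n)=1/n$, and let $\xi$ have Student's
distribution with five degrees of freedom. Then \textbf{(B1)},
\textbf{(B2)}, \textbf{(B4)}(i) and \textbf{(B5)} hold. A regular $g$,
such as $1\vee|x|$, gives at best a negative power of $\log n$. Over all
$g$ satisfying \textbf{(B3)}, the supremum of the exponents $\beta$ for
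which $\E y_n^2=O(\exp(-(\log n)^\beta))$ is exactly $1/2$. The capped
step size $\min\{1/n,\ \eta/(1\vee y_n^2)\}$ gives $\E y_n^2=O(1/n)$.
\end{example}

\begin{example}
Let $s=2$, let $\xi$ be standard Gaussian, and start from $y_1=x$. The
capped step size gives $\E y_n^2\leq C(1+x^4)/n$ for all $x$ and $n$. By
Corollary~\ref{cor}, no step size $a(n)/g(y_n)$ satisfying \textbf{(B2)}
and \textbf{(B3)} gives such a bound, even if $x^4$ is replaced by a
higher power of $|x|$.
\end{example}

\end{document}
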